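# A Short Proof of the Sample Complexity Lower Bound for Ising Models on Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shanmugam, Tandon, Dimakis and Ravikumar proved a lower bound on the number of samples needed to recover a dense Erdős–Rényi graph $G(p,c/p)$ from its ferromagnetic Ising model. We give a short, elementary proof of their theorem, with its constants and for every edge weight $\lambda$. The proof bounds the probability of each configuration separately and adds up the bounds. It needs no Fano's lemma, KL-divergence, covering set or correlation inequality. It also gives more: the average degree $c$ may be as small as $32\ln p$, in place of $p^{3/4}$, and the exponential factor improves from $\cosh(2\lambda)^{c^2/(6p)}$ to $e^{\lambda c/2}$.

## 1 Introduction

The graph of an Ising model records which of its variables interact directly, and a basic statistical task is to recover this graph from independent samples. A lower bound on the number of samples shows how much of the difficulty is intrinsic to the task. For a random graph, such a bound describes typical instances rather than specially built ones.

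Two kinds of argument are in common use. The first compares the number of graphs with the number of possible data sets [2]. Anandkumar et al. [3] adapted it to Erdős–Rényi graphs. It is short, but it does not see the edge weights. The second applies Fano's lemma to graphs whose distributions are close in KL-divergence [1, 4, 5]. This is how Shanmugam et al. proved their main result [1, Theorem 6], that dense Erdős–Rényi graphs can require exponentially many samples. They use Griffiths' inequality to show that vertices with many common neighbours are strongly correlated. They then split the vertices into three parts, prove concentration for the number of well-connected pairs through a decomposition into matchings, and build and count a covering of the typical graphs. The Yang–Barron bound and a conditional Fano's lemma finish the argument. We know of no other proof of this theorem.

In this paper we show that the first kind of argument suffices, if each configuration is counted with the largest probability that a typical graph gives it. All cuts of a typical graph are large, so for large $\lambda$ the two constant configurations carry almost all of this count. A sample is then nearly useless.

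The ingredients are known. That strong couplings hide the graph by freezing the samples is pointed out in [4, Example 1]. Charging a configuration for its cut is Peierls' argument [6], which is standard on expanders (see, e.g., [7]). The weighted count comes from universal coding and information leakage, as explained in Section 3. Our contribution is the observation that together they give the whole theorem. The results of [1] on deterministic graph classes have separate short proofs, and we do not treat them.

## 2 Preliminaries and Definitions

**Notation:** We write $[p]=\{1,\dots,p\}$ and $N=\binom p2$. The logarithm $\log$ has base 2, and $\ln$ has base $e$. For a graph $G$ on $[p]$ and $A\subseteq[p]$, $\mathrm{cut}_G(A)$ is the number of edges with exactly one end in $A$.

Fix $\lambda>0$. The zero-field ferromagnetic Ising model on $G=([p],E)$ is the distribution
$$f_G(x)=\frac1{Z_G}\exp\Big(\lambda\sum_{\{i,j\}\in E}x_ix_j\Big),\qquad x\in\{-1,+1\}^p,$$
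where $Z_G$ is the normalizing constant. A graph $G$ is drawn from a measure $\mu$. An estimator, possibly randomized, sees $n$ independent samples from $f_G$ and returns a graph $\hat G$. Its average probability of error is $p_{\rm avg}=\Pr(\hat G\ne G)$.

Besides the inequalities of Jensen and Chebyshev, we quote only the Chernoff bound [8, Theorem 4.5]: a binomial variable $B$ with mean $m$ satisfies
$$\Pr(B\le m/2)\le e^{-m/8}.\tag{1}$$

Section 3 bounds the probability of success in terms of a single sum. Section 4 estimates that sum, and Section 5 applies the estimates to Erdős–Rényi graphs. The proofs are given in full in the two appendices.

## 3 A Counting Lemma

For a nonempty set $\mathcal T$ of graphs on $[p]$, define
$$S(\mathcal T)=\sum_{x\in\{-1,+1\}^p}\ \max_{G\in\mathcal T}f_G(x).$$

**Lemma 1.** *If $\mu(G)\le 2^{-L}$ for all $G\in\mathcal T$, then every estimator satisfies*
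$$1-p_{\rm avg}\le\mu(\mathcal T^c)+2^{-L}S(\mathcal T)^n.$$

**Remark 1.** Informally, naming a graph in $\mathcal T$ takes at least $L$ bits, and one sample supplies at most $\log S(\mathcal T)$ of them.

The lemma is standard. The quantity $S(\mathcal T)$ is the Shtarkov sum [9], and its logarithm is known as maximal leakage [10, 11]. See [12] for its use in bounding Bayes risks.

## 4 Structural Conditions Governing the Shtarkov Sum

To use Lemma 1 we need upper bounds on $f_G(x)$ that hold for all $G\in\mathcal T$. We never have to compare two graphs with each other.

### 4.1 Arbitrary Graphs

Two bounds need no structure. The second is useful when $\lambda$ is small.

**Lemma 2.** *For every $\mathcal T$, we have $S(\mathcal T)\le2^{p-1}$ and $S(\mathcal T)\le e^{\lambda N}$.*

### 4.2 Graphs with Large Cuts

When $\lambda$ is large, we use the fact that each disagreeing edge costs a factor $e^{-2\lambda}$.

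**Definition 1.** A graph $G$ on $[p]$ is an *$h$-expander* if $\mathrm{cut}_G(A)\ge h|A|$ whenever $|A|\le p/2$.

**Lemma 3.** *If every graph in $\mathcal T$ is an $h$-expander, then $S(\mathcal T)\le\exp\big(p\,e^{-2\lambda h}\big)$.*

## 5 Erdős–Rényi Graphs $G(p,c/p)$

From now on $\mu$ is the law of $G(p,c/p)$, in which each pair is an edge independently with probability $q=c/p$. Put
$$H=H(c/p)=q\log\frac1q+(1-q)\log\frac1{1-q},\qquad r=\min(q,1-q).$$

**Theorem 1.** *Let $p\ge100$, $\lambda>0$ and*
$$32\ln p\le c\le p-\frac{100}{p-1}.\tag{2}$$
*If $p_{\rm avg}\le2/5$, then*
$$n\ \ge\ \Big(\frac{NH}2-1\Big)\max\Big\{\frac1{p-1},\ \frac{\ln2}{\lambda N},\ \frac{\ln 2}{p}\,e^{\lambda c/2}\Big\}.\tag{3}$$

Any $c=\Omega(p^{3/4})$ meets the lower limit in (2) for large $p$. The theorem of Shanmugam et al. then follows by comparing constants.

**Corollary 1** ([1, Theorem 6]). *For $p,\lambda,c$ as in Theorem 1, if $p_{\rm avg}\le1/90$ then $n\ge\max(n_1,n_2)$, where*
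$$n_1=\frac{\frac3{80}\,H\,\big(1-80p_{\rm avg}-O(1/p)\big)}{\frac{4\lambda p}3e^{-p/36}+4e^{-p^{3/2}/144}+\dfrac{4\lambda}{9\big(1+\cosh(2\lambda)^{c^2/(6p)}\big)}},\qquad n_2=\frac p4H\,(1-3p_{\rm avg})-O(1/p).$$
*The two $O(1/p)$ terms may be taken to be $0$ and $1/(p-1)$ respectively.*

**Remark 2.** The upper limit in (2) excludes only graphs that miss fewer than 50 edges on average. No upper limit is printed in [1], but one is necessary. For $c=p-1/(50p)$, guessing the complete graph gives $p_{\rm avg}<1/100$ with no samples, while $n_1\to\infty$ for $\lambda=1$. The proof in [1] implicitly assumes a stronger limit than ours. It replaces $1/(NH)$ by $O(1/p)$, which requires $p-c=\Omega(1/\log p)$.

**Remark 3.** The bound (3) is superpolynomial in $p$ as soon as $\lambda c/\ln p\to\infty$. In contrast, the factor $\cosh(2\lambda)^{c^2/(6p)}\le e^{\lambda^2c^2/(3p)}$ in $n_1$ stays bounded while $\lambda c=O(\sqrt p)$. Theorem 1 also covers the degrees between $\mathrm{polylog}\,p$ and $p^{3/4}$, which were left open in [1, Section 7].

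### 5.1 Proof Outline

We use a single set of graphs,
$$\mathcal T=\big\{G:\ G\text{ is a }(c/4)\text{-expander and }\mu(G)\le2^{-NH/2}\big\}.\tag{4}$$

1. A union bound over cuts and Chebyshev's inequality give $\mu(\mathcal T^c)<1/10$.
2. Lemma 1 then gives $n\log S(\mathcal T)\ge NH/2-1$.
3. The three bounds of Section 4 give the three terms of (3).

## 6 Summary

The lower bound for learning Ising models on $G(p,c/p)$ follows from two facts about a typical graph: it has small prior probability, and its cuts are large. The distribution of the graph enters only through these facts, so the argument applies to any random graph for which they can be checked. We have not optimized the constants $32$ and $1/2$ in Theorem 1, and we do not claim a matching upper bound.

## Appendix A – Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

Let $\phi(G\mid\mathbf x)$ be the probability that the estimator returns $G$ on the data $\mathbf x=(x^{(1)},\dots,x^{(n)})$. Since $\sum_G\phi(G\mid\mathbf x)=1$, the probability that the graph lies in $\mathcal T$ and is recovered is
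$$\sum_{\mathbf x}\sum_{G\in\mathcal T}\phi(G\mid\mathbf x)\,\mu(G)\prod_{i=1}^nf_G(x^{(i)})\ \le\ 2^{-L}\sum_{\mathbf x}\prod_{i=1}^n\max_{G\in\mathcal T}f_G(x^{(i)})\ =\ 2^{-L}S(\mathcal T)^n.$$
Graphs outside $\mathcal T$ add at most $\mu(\mathcal T^c)$ to the probability of success. ∎

### A.2 Proof of Lemma 2

Since $f_G(x)=f_G(-x)$, we have $f_G(x)\le1/2$. For uniformly random $x$, each $x_ix_j$ with $i\ne j$ has mean zero, so Jensen's inequality gives $Z_G\ge2^p$. Hence also $f_G(x)\le2^{-p}e^{\lambda N}$. Sum each bound over the $2^p$ configurations. ∎

### A.3 Proof of Lemma 3

Let $x^A$ equal $-1$ on $A$ and $+1$ elsewhere. Every configuration is $\pm x^A$ for some $A$ with $|A|\le p/2$. For such $A$ and any $G\in\mathcal T$,
$$f_G(\pm x^A)=f_G(x^\emptyset)\,e^{-2\lambda\,\mathrm{cut}_G(A)}\le\tfrac12e^{-2\lambda h|A|}.$$
Summing over both signs and over $A$,
$$S(\mathcal T)\le\sum_{A\subseteq[p]}e^{-2\lambda h|A|}=\big(1+e^{-2\lambda h}\big)^p\le\exp\big(p\,e^{-2\lambda h}\big).\qquad∎$$

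## Appendix B – Proofs for Section 5

Both proofs use $Nr=\frac{p-1}2\min(c,p-c)\ge50$, which follows from (2).

### B.1 Proof of Theorem 1

We bound the probability that each condition in (4) fails.

**Cuts.** If $|A|=k$ with $1\le k\le p/2$, then $\mathrm{cut}_G(A)$ is binomial with mean $qk(p-k)\ge ck/2$. By (1) and (2), it is smaller than $ck/4$ with probability at most $e^{-ck/16}\le p^{-2k}$. There are at most $p^k$ sets of size $k$. So $G$ fails to be a $(c/4)$-expander with probability at most $\sum_{k\ge1}p^{-k}=1/(p-1)$.

**Prior probability.** The variable $-\log\mu(G)$ is a sum of $N$ independent terms, one for each pair of vertices. Each term equals $\log\frac1r$ with probability $r$, and $\log\frac1{1-r}$ otherwise. It has mean $H\ge r\log\frac1r$ and variance
$$r(1-r)\Big(\log\frac{1-r}r\Big)^2\le r\Big(\log\frac1r\Big)^2\le\frac{H^2}r.$$
By Chebyshev's inequality,
$$\Pr\big(-\log\mu(G)<NH/2\big)\le\frac{NH^2/r}{(NH/2)^2}=\frac4{Nr}.$$

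**Conclusion.** We have $\mu(\mathcal T^c)\le\frac1{99}+\frac4{50}<\frac1{10}$. Lemma 1 with $L=NH/2$ gives $\frac35\le\frac1{10}+2^{-NH/2}S(\mathcal T)^n$, that is,
$$n\log S(\mathcal T)\ge\frac{NH}2-1.$$
Lemma 2, and Lemma 3 with $h=c/4$, give
$$\log S(\mathcal T)\le\min\Big\{p-1,\ \frac{\lambda N}{\ln2},\ \frac{p\,e^{-\lambda c/2}}{\ln2}\Big\}.$$
These two inequalities imply (3). ∎

### B.2 Proof of Corollary 1

The first term of (3) gives $n\ge\frac p4H-\frac1{p-1}\ge n_2$.

For $n_1$, put $t=\lambda c$. Since $\cosh(2\lambda)\le e^{2\lambda}$ and $c\le p$, we have $1+\cosh(2\lambda)^{c^2/(6p)}\le2e^{t/3}$. Keeping only the last term in the denominator of $n_1$,
$$n_1\le\frac{3H}{80}\cdot\frac{9\cdot2e^{t/3}}{4\lambda}=\frac{27}{160}\cdot\frac{He^{t/3}}\lambda.$$

Next,
$$\max\Big\{\frac1{\lambda N},\ \frac{e^{t/2}}p\Big\}\ge\frac{e^{t/3}}{2\lambda N}.$$
For $t\le2$ this holds because $e^{2/3}<2$. For $t>2$ it holds because $2\lambda N\ge t(p-1)\ge p$.

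Finally, concavity of the binary entropy gives $H\ge2r$. Thus $NH\ge100$ and $NH/2-1\ge0.49\,NH$. The last two terms of (3) now yield
$$n\ge0.49\,NH\cdot\ln2\cdot\frac{e^{t/3}}{2\lambda N}=(0.245\ln2)\,\frac{He^{t/3}}\lambda\ge n_1,$$
since $0.245\ln2>0.169>27/160$. ∎
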